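\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title[A sharp maximal inequality for local empirical processes]{A maximal inequality with exact leading constant for local empirical processes under geometric mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a maximal inequality for local empirical processes of geometrically mixing data whose leading term is best possible, constant included. The bound is nonasymptotic and holds simultaneously over evaluation points in $\mathbb{R}^d$, bandwidths and a function class. If $\alpha(i)\le e^{-2ci}$, the design density is $g$, the kernel is $K$ and the class has entropy $H$, the leading term is $\|K\|_2\sqrt{\|g\|_\infty/c}$ times $(\ell+H)/2$ for $H\le\ell$, and times $\sqrt{\ell H}$ for $H\ge\ell$, where $\ell=\log(1/h^d)$. A single stationary sequence attains it in both regimes. For kernel density estimators we obtain the exact worst-case uniform-in-bandwidth law under the condition $nh^d/\log^2n\to\infty$, and we show that consistency can fail at the boundary of this range.
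\end{abstract}

\maketitle

\section{Introduction}

In this paper, we determine how large the uniform error of a local average $\frac{1}{nh^d}\sum_{i=1}^nK((X_i-x)/h)f(Z_i)$ can be when the mixing coefficients of the data decay geometrically. We prove a nonasymptotic bound that is uniform over the evaluation point $x\in\mathbb{R}^d$, the bandwidth $h$ and the function $f$ in a class $\F$, which may grow with $n$. We also construct a stationary sequence on which the leading term of the bound is attained, with the same constant. The leading term changes form when the entropy of $\F$ crosses $\log(1/h^d)$.

We then specialize the bound to classes with polynomial covering numbers and to kernel density estimation. For iid data and polynomial bandwidths, the normalized uniform error of a density estimator is of order $\sqrt{\log(1/h^d)}$ \citep{Stute1982,Gine2002,Einmahl2005}. This order survives mixing under conditions on the joint densities of pairs of observations \citep{Liebscher1996,Hansen2008}. We show that under the condition $\alpha(i)\le e^{-2ci}$ alone, the worst case is asymptotically
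\[
\tfrac12\|K\|_2\sqrt{\|g\|_\infty/c}\;\log(1/h^d),
\]
where $g$ is the density of the $X_i$.

The closest work is \citet{Alvarez2023}, whose Theorem 1 treats the uniform kernel in dimension one. We improve on it in four ways. First, we identify the optimal constant and prove a matching lower bound. In particular, the logarithmic loss that they observe relative to the iid case cannot be removed. Second, we normalize each bandwidth at its own scale, which eliminates their factor $\sqrt{b_n/a_n}$ for $h\in[a_n,b_n)$. Third, for a fixed finite class, our remainder is $\log^2n/\sqrt{nh}$ where theirs is up to $\log^4n/\sqrt{nh}$, and this gives the optimal range of bandwidths. Fourth, we allow any dimension, product kernels of bounded variation and heterogeneous marginals. One hypothesis has to differ. Their theorem assumes only $\alpha$-mixing and finite uniform $L^q$ covering numbers, and for $q<\infty$ it is false in that generality (Remark \ref{rmk_counter}). Our result implies theirs when $q=\infty$, and for every $q$ when the mixing rate holds for the $\beta$-mixing coefficients. Otherwise we need one bracketing number, which is paid for only in the remainder.

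Among other related papers, \citet{Dedecker2026} prove maximal inequalities and a bracketing central limit theorem under geometric $\alpha$-mixing. Like \citet{Alvarez2023}, they use the Bernstein inequality of \citet{Merlevede2009}, so their constants are unspecified and their linear term carries a factor $\log^2n$. \citet{Escanciano2020} studies asymptotic uniform-in-bandwidth rates under $\beta$-mixing. The rate stated there has no logarithm, which is incompatible with the iid results cited above. We note that our constant does not follow from a worst-case inequality for individual sums and a union bound: for density estimation, that route loses a factor of two. We use instead the fact that all windows share the same mixing coefficients, so that few of them can have long memory.

Section \ref{sec_ineq} states the upper and lower bounds, Section \ref{sec_app} contains the applications, and Section \ref{sec_conc} lists what remains open. The two theorems are proved in the appendices.

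\section{A sharp maximal inequality for local empirical processes}\label{sec_ineq}

Let $W_i=(X_i,Z_i)$, $i\in\mathbb{N}$, where $X_i\in\mathbb{R}^d$ and $Z_i$ takes values in a measurable space $\mathcal{Z}$. Let $\bar P$ be the average of the laws of $W_1,\dots,W_n$. The coefficient $\alpha(k)$ is the supremum of $|\PP[A\cap A']-\PP[A]\PP[A']|$ over $j$, $A\in\sigma(W_i:i\le j)$ and $A'\in\sigma(W_i:i\ge j+k)$. The coefficient $\beta(k)\ge\alpha(k)$ is the supremum over $j$ of the total variation distance between the joint law of $(W_i)_{i\le j}$ and $(W_i)_{i\ge j+k}$ and the product of their laws. We write $\|Y\|_{\psi_1}=\inf\{C>0:\E e^{|Y|/C}\le2\}$, with outer expectation if $Y$ is not measurable. The uniform covering numbers are
\[
\omega_q(\eta)\coloneqq\sup_Q\mathcal{N}(\eta,\F,\|\cdot\|_{q,Q})\in[1,\infty],
\]
where $Q$ ranges over probability measures on $\mathcal{Z}$ and the balls are closed and centred in $\F$.

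\begin{assumption}\label{ass_basic}
The $X$-marginal of $\bar P$ has a bounded Lebesgue density $g$. The kernel is $K(y)=\prod_{l=1}^dK_l(y_l)$, where each $K_l:\mathbb{R}\to[-1,1]$ has bounded variation and vanishes outside $[-1,1]$. The class $\F$ is pointwise measurable and $|f|\le1$ for all $f\in\F$.
\end{assumption}

\begin{assumption}\label{ass_mix}
For some $c>0$, $\tau\in[0,2]$ and $B\in[0,\infty)$, one of the following holds.
\begin{itemize}
\item[($\alpha$)] $\alpha(i)\le e^{-2ci}$ for all $i\ge1$ and, for some $q\in[1,\infty]$, $\F$ is covered by at most $e^B$ brackets $[f^-,f^+]$ with $\|f^+-f^-\|_{q,\bar P}\le\tau$.
\item[($\beta$)] $\beta(i)\le e^{-2ci}$ for all $i\ge1$ and $\omega_1(\tau)\le e^B$. In this case we set $q=\infty$.
\end{itemize}
\end{assumption}

The bounds by one on $K$ and $f$ are normalizations. Put $K_{x,h}(y)=K((y-x)/h)$ and
\[
S_n(x,f;h)\coloneqq\frac{1}{\sqrt{nh^d}}\sum_{i=1}^nK_{x,h}(X_i)f(Z_i),\qquad
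\Delta_n(h)\coloneqq\sup_{x\in\mathbb{R}^d,\,f\in\F}|S_n(x,f;h)-\E S_n(x,f;h)|.
\]
Our bound is expressed through
\[
p_h=\|g\|_\infty h^d,\quad \ell_h=\log(e/p_h),\quad H(\eta)=B\wedge\log\omega_2(\eta),\quad J(\epsilon)=\int_0^\epsilon\sqrt{H(\eta)\log(e/\eta)}\,d\eta,
\]
and the function
\begin{equation}\label{eq_gamma}
\Gamma(\ell,H)\coloneqq\max_{0\le s\le\ell}\sqrt{s(\ell-s+H)}=
\begin{cases}(\ell+H)/2,&H\le\ell,\\ \sqrt{\ell H},&H\ge\ell.\end{cases}
\end{equation}
This function is nondecreasing in both arguments, homogeneous of degree one, and lies between $\frac12\sqrt{\ell(\ell+H)}$ and $\sqrt{\ell(\ell+H)}$. Throughout, $D$ denotes positive constants that depend only on $(c,d,K)$, and $D_\epsilon$ denotes constants that may also depend on $\epsilon$. Their values may change between occurrences.

\begin{theorem}\label{thm_main}
Suppose Assumptions \ref{ass_basic} and \ref{ass_mix} hold. Let $n\ge2$, $\epsilon\in(0,1/2]$ and $t\ge0$. With probability at least $1-e^{-t}$, simultaneously for all $h>0$ with $p_h\le1$,
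\begin{equation}\label{eq_main}
\begin{aligned}
\Delta_n(h)\le{}&\sqrt{\|g\|_\infty}\left[\left(\frac{\|K\|_2}{\sqrt c}+D\sqrt\epsilon\right)\Gamma\big(\ell_h+D_\epsilon,\,H(\epsilon)+t\big)+D\sqrt{\ell_h}\,J(\epsilon)\right]\\
&+\frac{D_\epsilon(\log n+B+t)\log n+Dn\tau p_h^{1-1/q}}{\sqrt{nh^d}}.
\end{aligned}
\end{equation}
In particular, $\big\|\sup_{h:\,0<p_h\le1}\Delta_n(h)/r_n(h)\big\|_{\psi_1}\le D$, where
\begin{equation}\label{eq_rate}
r_n(h)\coloneqq\sqrt{\|g\|_\infty}\left(\ell_h+\sqrt{\ell_h}\,J(1/2)\right)+\frac{(\log n+B)\log n+n\tau p_h^{1-1/q}}{\sqrt{nh^d}}.
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app_main}. The idea behind \eqref{eq_gamma} is as follows. There are about $e^{\ell}$ windows at bandwidth $h$, but mixing allows only about $e^{\ell-s}$ of them to have correlations that last for $s/(2c)$ periods. In those windows the variance is inflated by a factor of at most $s/(2c)$, and the maximum runs over $e^{\ell-s+H}$ sums. The next theorem, proved in Appendix \ref{app_lower}, shows that the worst value of $s$ does occur.

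\begin{theorem}\label{thm_lower}
For every $c>0$ and $d\ge1$ there are a strictly stationary sequence $(X_i,Z_i)$, with $\beta(i)\le e^{-2ci}$ for all $i\ge1$ and $X_i$ uniform on $[0,1]^d$, and $\{-1,1\}$-valued functions $f_1\equiv1,f_2,f_3,\dots$, such that the following holds for every $K$ as in Assumption \ref{ass_basic} with $\|K\|_2>0$.
\begin{enumerate}[label=(\alph*)]
\item Let $\F=\{f_1,\dots,f_{N_n}\}$, $H_n=\log N_n$, $h_n\to0$ and $\ell_n=\log(1/h_n^d)$. If $\ell_n(\ell_n+H_n)=o(nh_n^d)$, then for every $\eta>0$,
\[
\PP\left[\Delta_n(h_n)\ge(1-\eta)\frac{\|K\|_2}{\sqrt c}\,\Gamma(\ell_n,H_n)\right]\to1.
\]
\item If $\F=\{f_1\}$ and $nh_n^d/\log^2n$ has a limit in $(0,\infty)$, then $\PP[\Delta_n(h_n)\ge\eta\sqrt{nh_n^d}]\to1$ for some $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}[The two bounds match]
For a class of $e^{H_n}$ functions, condition ($\alpha$) holds with $\tau=0$ and $B=H_n$, and $J(\epsilon)\le D\sqrt{\epsilon H_n}$. Fix $g$, and suppose that $h_n\le n^{-b}$ for some $b>0$ and that $(\log n+H_n)\log n=o(nh_n^d)$. Letting $n\to\infty$ and then $\epsilon\to0$ in \eqref{eq_main} gives
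\[
\Delta_n(h_n)\le\big(\|K\|_2\sqrt{\|g\|_\infty/c}+o_\PP(1)\big)\,\Gamma(\ell_n,H_n).
\]
By Theorem \ref{thm_lower}(a), this cannot be improved for any behaviour of $H_n/\ell_n$, even for stationary $\beta$-mixing data.
\end{remark}

\begin{remark}[Comparison with the earlier inequality]
Take $d=1$ and $K=\one_{[-1,1]}$. Up to constants, \citet{Alvarez2023} bound $\|\sup_{a_n\le h<b_n}\Delta_n(h)\|_{\psi_1}$ by $(na_n)^{-1/2}\sum_{l=l_0}^{\lceil\log_2n\rceil}\inf_\delta\psi_l(\delta)$, where $l_0=\lceil-\log_2p_{b_n}\rceil$. If $e^B$ is their uniform $L^q$ covering number at radius $2\delta$, their function $\psi_l(\delta)$ is at least a constant times
\[
\sqrt{n2^{-l}l(l+B)}+(l+B)\log^2n+n\delta2^{-l(1-1/q)}.
\]
If $q=\infty$, or if $\beta(i)\le e^{-2ci}$, Assumption \ref{ass_mix} holds with this $B$ and $\tau=4\delta\wedge2$. Since $J(1/2)\le D\sqrt B$, the quantity $\sup_{a_n\le h<b_n}r_n(h)$ is then bounded by a constant times the first summand of their bound alone.
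\end{remark}

\begin{remark}[Why brackets appear under $\alpha$-mixing]\label{rmk_counter}
The proof in \citet{Alvarez2023} applies a Bernstein inequality to the elements of a cover that depends on the sample. The following example, which we record to justify Assumption \ref{ass_mix}, shows that this step cannot be repaired for $q<\infty$.

Fix a prime $m\equiv1\pmod4$ with $2\sqrt m/(m+1)\le e^{-2c}$. \citet{Lubotzky1988} construct arbitrarily large $(m+1)$-regular graphs, with vertex set $V$ and girth at least $\frac23\log_m|V|$, in which all eigenvalues but the top one have modulus at most $2\sqrt m$. Let $Z_i$ be the stationary random walk on such a graph, and let the $X_i$ be iid uniform on $[0,1]$ and independent of the walk. Then $\alpha(i)\le e^{-2ci}$. Let $n$ be the largest integer such that $2n$ is less than the girth, so that $|V|\ge m^n$. Let $\F$ consist of the indicators of paths with at most $n$ vertices.

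Such a path is determined by its endpoints. If three vertices lie on one of them, then any other that contains the outer two also contains the middle one. Hence $\F$ has VC dimension at most two, and its uniform $L^q$ covering numbers are polynomial \citep[Theorem 2.6.4]{vanderVaart1996}. With $a_n=1/2$, $b_n=3/4$ and $\delta=1/n$, the earlier inequality would give $\E\Delta_n(1/2)=O(\sqrt{\log n})$.

However, erasing backtracks from $Z_1,\dots,Z_n$ leaves a path of visited vertices whose expected size is at least $n(m-1)/(m+1)\ge2n/3$. Every $f\in\F$ has mean at most $n/|V|$. Taking $x=1/2$ gives $\E\Delta_n(1/2)\ge\sqrt n/2$ for large $n$. Here $\log|\F|\le2\log|V|=O(n)$, so the term involving $B$ in \eqref{eq_rate} has the right size up to the factor $\log n$.
\end{remark}

\section{Application: polynomial covering numbers and density estimation}\label{sec_app}

Consider classes $\F_n$ with $\omega_2(\eta)\le(C/\eta)^{v_n}$ for $\eta\in(0,1]$, where $C$ and $g$ are fixed and $v_n\ge1$. Under geometric $\beta$-mixing we may take $\tau=1/n$ and $B=O(v_n\log n)$. The same choice works under geometric $\alpha$-mixing if the $L^1(\bar P)$ bracketing numbers also obey such a polynomial bound. Since $J(1/2)=O(\sqrt{v_n})$, Theorem \ref{thm_main} holds with
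\[
r_n(h)=O\left(\sqrt{\ell_h(\ell_h+v_n)}+\frac{v_n\log^2n}{\sqrt{nh^d}}\right)
\]
for all bandwidths at once. The corresponding leading term in \citet{Alvarez2023} is $\sqrt{b_n/a_n}\sqrt{\ell_{b_n}v_n\log n}$. Thus the ratio of bandwidths disappears, and $v_n\log n$ is replaced by $\ell_h+v_n$.

For the density estimator $\hat g_{n,h}(x)=(nh^d)^{-1}\sum_{i=1}^nK_{x,h}(X_i)$, we obtain an almost sure statement.

\begin{corollary}\label{cor_kde}
Let the $X_i$ have a common bounded density $g$ and satisfy $\alpha(i)\le e^{-2ci}$, and let $K$ be as in Assumption \ref{ass_basic}. If $a_n\le b_n\to0$ and $na_n^d/\log^2n\to\infty$, then almost surely
\[
\limsup_{n\to\infty}\sup_{a_n\le h\le b_n}\frac{\sqrt{nh^d}\,\sup_x|\hat g_{n,h}(x)-\E\hat g_{n,h}(x)|}{\Gamma(\log(1/h^d),\log\log n)}\le\|K\|_2\sqrt{\frac{\|g\|_\infty}{c}}.
\]
If also $\log(1/a_n)/\log\log n\to\infty$, equality holds for the sequence of Theorem \ref{thm_lower}.
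\end{corollary}

\begin{proof}
Apply Theorem \ref{thm_main} at sample size $n_j=\lceil(1+\epsilon)^j\rceil$, with $Z_i=i$, $\F=\{\one\{\cdot\le m\}:1\le m\le n_j\}$, $\tau=0$, $B=\log n_j$ and $t=(1+\epsilon)\log j$. The class is nested, so $H(\eta)\le D\log(e/\eta)$. By the Borel--Cantelli lemma, almost surely \eqref{eq_main} holds for all large $j$.

For $n_{j-1}<n\le n_j$, the numerator in the statement is at most $\sqrt{n_j/n}\,\Delta_{n_j}(h)$, and $t\sim(1+\epsilon)\log\log n$. Uniformly over $h\in[a_n,b_n]$ we have $\ell_h\sim\log(1/h^d)\to\infty$ and $\log^2n/\sqrt{nh^d}=o(\ell_h)$. To check the last claim, consider $h^d\le n^{-1/2}$ and $h^d>n^{-1/2}$ separately. Letting $\epsilon\to0$ along a sequence proves the inequality. For equality, apply Theorem \ref{thm_lower}(a) with $h_n=a_n$ and $N_n=1$, and pass to a subsequence.
\end{proof}

When $\log(1/h)/\log\log n\to\infty$, the denominator is asymptotic to $\frac12\log(1/h^d)$, which gives the formula in the introduction. The bandwidth condition is sharp: by Theorem \ref{thm_lower}(b), $\sup_x|\hat g_{n,h}(x)-\E\hat g_{n,h}(x)|$ need not tend to zero when $h^d=C\log^2n/n$, however large $C$ is. The iid threshold is $\log n/n$.

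\section{Concluding remarks}\label{sec_conc}

We found the exact leading term of the worst-case uniform error of local averages under geometric mixing. For density estimation with polynomial bandwidths, dependence costs a factor of order $\sqrt{\log(1/h^d)}$ in the rate and a factor $\log n$ in the smallest usable value of $h^d$.

We do not claim that the remainder in \eqref{eq_main} is optimal in the range where it dominates. Our lower bound also does not address the $\log\log n$ term in Corollary \ref{cor_kde}, which matters only for very slowly decreasing bandwidths. Exact constants for unbounded envelopes and subgeometric mixing are left for future work.

\appendix

\section{Proof of Theorem \ref{thm_main}}\label{app_main}

We begin with three lemmas. By dominated convergence, suprema over $\F$ may be restricted to a countable subclass $\F_0$. We repeatedly use the covariance inequality $|\Cov(Y,Y')|\le4\alpha(k)\|Y\|_\infty\|Y'\|_\infty$, valid when $Y$ is a function of $(W_i)_{i\le j}$ and $Y'$ is a function of $(W_i)_{i\ge j+k}$ \citep[Chapter 1]{Rio2017}.

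The first lemma uses the Cantor-type blocks of \citet{Merlevede2009}, averaged over shifts. Decoupling along such blocks under $\beta$-mixing appears in \citet{Banna2016}.

\begin{lemma}\label{lem_dec}
Given $c$, $\epsilon\in(0,1/2]$ and $n\ge2$, there are $\theta\in[1-\epsilon,1]$, an integer $m$, and $\lambda_0$ with $(D_\epsilon\log n)^{-1}\le\lambda_0\le\epsilon/m$, such that the following holds. Let $\mathcal{Y}$ be a countable family of $n$-tuples $y=(y_1,\dots,y_n)$ of measurable functions with $|y_i|\le1$. Suppose that $\beta(i)\le e^{-2ci}$, or that $\alpha(i)\le e^{-2ci}$ and $\mathcal{Y}$ is a singleton. Then for each $\lambda\in[0,\lambda_0]$ there are disjoint sets $I_1,I_2,\ldots\subset\{1,\dots,n\}$, each of size at most $m$, such that
\begin{equation}\label{eq_dec}
\E\exp\Big(\lambda\theta\sup_{y\in\mathcal{Y}}\sum_{i=1}^ny_i(W_i)\Big)\le e\,\E\exp\Big(\lambda\sup_{y\in\mathcal{Y}}\sum_a\sum_{i\in I_a}y_i(W_i^*)\Big).
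\end{equation}
Here the vectors $(W_i^*)_{i\in I_a}$ are independent over $a$, and each has the law of $(W_i)_{i\in I_a}$.
\end{lemma}

\begin{proof}
Set $L=\lceil\log_2n\rceil$, $b=1+\log(4n)/(2c)$, $m=\lceil4b/\epsilon\rceil$ and
\[
\lambda_0=\epsilon\min\Big\{\frac1m,\frac{c}{4(L+1)}\Big\},\qquad m_j=2^jm,\qquad\gamma_j=\lfloor b+2\lambda_0m_j/c\rfloor.
\]
Then
\begin{equation}\label{eq_gaps}
\sum_{j=0}^L\gamma_j/m_j\le\epsilon\qquad\text{and}\qquad4\exp(4\lambda_0m_j-2c\gamma_j)\le1/n.
\end{equation}
Let $I(s)$ be the set of $i\in\{1,\dots,n\}$ such that $(i+s)\bmod m_j\ge\gamma_j$ for all $0\le j\le L$. If $s$ is uniform on $\{0,\dots,m_L-1\}$, the probability $\theta$ that $i\in I(s)$ does not depend on $i$, and $\theta\ge1-\epsilon$ by \eqref{eq_gaps}. Hence $\theta\sum_{i=1}^ny_i(W_i)$ is the average over $s$ of $\sum_{i\in I(s)}y_i(W_i)$. By Jensen's inequality, there is an $s$ for which the left side of \eqref{eq_dec} is at most $\E\Psi$, where $\Psi=\exp(\lambda\sup_y\sum_{i\in I(s)}y_i(W_i))$.

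Call the sets $\{i\in I(s):\lfloor(i+s)/m_j\rfloor=a\}$ blocks of level $j$. The set $I(s)$ is a single block of level $L+1$. A block of level $j+1$ consists of two blocks of level $j$, which are more than $\gamma_j$ apart. Working down from level $L+1$, we replace the two halves of each block by independent vectors with the same marginal laws, one block at a time.

When a block of level $j+1$ is treated, it has its original law and is independent of all other coordinates. Condition on those coordinates, and write $\Psi=\Psi_0\Xi$, where $\Psi_0$ is the value obtained by omitting the block from the sum. Then $e^{-2\lambda m_j}\le\Xi\le e^{2\lambda m_j}$. The replacement changes $\E\Xi$ by at most $4e^{-2c\gamma_j}e^{2\lambda m_j}$. Under $\beta$-mixing this follows from the definition of $\beta$. If $\mathcal{Y}$ is a singleton, $\Xi$ factorizes over the two halves and the covariance inequality applies. By \eqref{eq_gaps}, the value of $\E\Psi$ before the replacement is at most $1+1/n$ times its value afterwards. Both halves are nonempty in at most $n-1$ replacements, and the other replacements change nothing. This proves \eqref{eq_dec}, with the $I_a$ being the blocks of level $0$.
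\end{proof}

For a bounded measurable function $\phi$ and an integer $k\ge1$, define
\begin{gather*}
\G(\phi)=\sum_{i=1}^n\big(\phi(W_i)-\E\phi(W_i)\big),\qquad
R_k(\phi)=\sum_{i,i'\le n,\ |i-i'|\ge k}|\Cov(\phi(W_i),\phi(W_{i'}))|,\\
v_k(\phi)=k\big(n\bar P\phi^2+R_k(\phi)\big).
\end{gather*}
Let $I_a\subset\{1,\dots,n\}$ be disjoint. Splitting each $I_a$ into residue classes modulo $k$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq_var}
\sum_a\Var\Big(\sum_{i\in I_a}\phi(W_i)\Big)\le v_k(\phi).
\end{equation}

\begin{lemma}\label{lem_tail}
Suppose $\alpha(i)\le e^{-2ci}$. Let $|\phi|\le2$, $u\ge1$, $k\ge1$ and $\epsilon\in(0,1/2]$. Each of the following holds with probability at least $1-6e^{-u}$.
\begin{enumerate}[label=(\roman*)]
\item $|\G(\phi)|\le(1+4\epsilon)\sqrt{2v_k(\phi)u}+D_\epsilon u\log n$.
\item $|\G(\phi)|\le D\sqrt{Cn\sigma^2\log(e/\sigma^2)u}+Du\log n$, if $\bar P\phi^2\le C\sigma^2$ with $C\ge1$ and $0<\sigma\le1$.
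\item $\sum_{i=1}^n\phi(W_i)\le2n\bar P\phi+Du\log n$, if $\phi\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A centred variable $T$ with $|\lambda T|\le\epsilon$ satisfies $\E e^{\lambda T}\le\exp(e^\epsilon\lambda^2\E T^2/2)$. Apply Lemma \ref{lem_dec} to $y_i=\pm(\phi-\E\phi(W_i))/4$ and use \eqref{eq_var}. With $v=e^\epsilon v_k(\phi)/16$, we obtain
\[
\E\exp(\pm\lambda\theta\G(\phi)/4)\le\exp(1+\lambda^2v/2),\qquad0\le\lambda\le\lambda_0.
\]
Markov's inequality with $\lambda=\lambda_0\wedge\sqrt{2u/v}$ shows that $\theta|\G(\phi)|/4\le\sqrt{2vu}+2u/\lambda_0$ outside an event of probability at most $2e^{1-u}$. Since $e^{\epsilon/2}/\theta\le1+4\epsilon$, this proves (i).

The covariance inequality gives $R_k(\phi)\le Dne^{-2ck}$. For (ii), use (i) with $\epsilon=1/2$ and $k=\lceil\log(e/\sigma^2)/(2c)\rceil$. For (iii), take $\epsilon=1/2$ and $k=\lceil\log n/(2c)\rceil$, so that $v_k(\phi)\le D(n\bar P\phi+1)\log n$, and use $2\sqrt{xy}\le x+y$.
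\end{proof}

The next lemma replaces $\F$ by a finite class that does not depend on the sample. For $A\subset\mathbb{R}^d$ we write $\bar P(A)$ for $\bar P(A\times\mathcal{Z})$.

\begin{lemma}\label{lem_disc}
Under Assumptions \ref{ass_basic} and \ref{ass_mix}, for every Borel set $A\subset\mathbb{R}^d$ there are a nonrandom set $T_A\subset\F$ with $|T_A|\le e^B$ and a nonrandom map $\Pi:\F\to T_A$ with the following property. The functions $\rho_f(x,z)=\one_A(x)|f(z)-\Pi f(z)|$ satisfy $\bar P\rho_f\le\tau\bar P(A)^{1-1/q}$ and, for $u\ge1$, with probability at least $1-9e^{-u}$,
\[
\sup_{f\in\F_0}\sum_{i=1}^n\rho_f(W_i)\le Dn\tau\bar P(A)^{1-1/q}+D(B+u)\log n.
\]
\end{lemma}

\begin{proof}
We may assume $\bar P(A)>0$. Under ($\alpha$), truncate the brackets to $[-1,1]$ and choose one element of $\F$ in each bracket that meets $\F$. Let $\Pi f$ be the element chosen for a bracket containing $f$. Then $\rho_f\le\one_A(f^+-f^-)$. Apply H\"older's inequality and Lemma \ref{lem_tail}(iii), with $u+B$ in place of $u$, to each of these majorants.

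Under ($\beta$), let $T_A$ be a $\tau$-cover of $\F$ in $L^1(\bar P(\cdot\mid X\in A))$, and let $\Pi$ be a nearest-point map. The bound on $\bar P\rho_f$ follows. For the supremum we use the classical swapping argument for relative deviations (see, e.g., \citealp{Haussler1992}). Apply Lemma \ref{lem_dec}, with $\epsilon=1/2$ and $\lambda=\lambda_0$, to
\[
y_i^f=\tfrac1{12}\big[\rho_f-2\E\rho_f(W_i)-2\tau(\one_A+\PP[X_i\in A])\big],\qquad f\in\F_0.
\]
Put $\lambda_1=\lambda_0/12$. Let $W^{**}$ be an independent copy of $W^*$, and let $N$ be the number of points in the two samples whose $X$-coordinate lies in $A$. By Jensen's inequality, the expectation on the right of \eqref{eq_dec} is at most
\begin{equation}\label{eq_swap}
\E\exp\Big(\lambda_1\sup_{f\in\F_0}\sum_a\sum_{i\in I_a}\big[\rho_f(W_i^*)-2\rho_f(W_i^{**})\big]-2\lambda_1\tau N\Big).
\end{equation}
This quantity is unchanged if each block is swapped with its copy according to an independent fair coin.

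Fix the two samples, and take a $\tau$-cover of $\F$ in $L^1$ of the empirical measure of the $N$ points. (If $N=0$, the exponent vanishes.) Neither $N$ nor the cover depends on the coins. Consider the functions $\rho=\one_A|f'-f''|$, with $f'$ in this cover and $f''\in T_A$. There are at most $e^{2B}$ of them, and for each $f$ one of them is such that $|\rho_f-\rho|$ sums to at most $\tau N$ over the two samples. The term $-2\lambda_1\tau N$ therefore pays for replacing $\rho_f$ by $\rho$. For a given $\rho$, the sums $x,x'$ of $\lambda_1\rho$ over a block and over its copy lie in $[0,1/12]$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
\[
e^{x-2x'}+e^{x'-2x}\le2-(x+x')+5(x^2+x'^2)\le2.
\]
Averaging over the coins and summing over $\rho$ shows that \eqref{eq_swap} is at most $e^{2B}$.

By Markov's inequality, with probability at least $1-e^{1-u}$, every $f\in\F_0$ satisfies
\[
\sum_{i=1}^n\rho_f(W_i)\le4n\tau\bar P(A)+2\tau\sum_{i=1}^n\one_A(X_i)+\frac{2B+u}{\lambda_1\theta}.
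\]
Applying Lemma \ref{lem_tail}(iii) to $\one_A$ completes the proof.
\end{proof}

We now prove the theorem in five steps.

\medskip\noindent\emph{Step 1: bands and cells.}
Let $r_*=\lceil\epsilon^{-1}\log n\rceil$. For $0\le r<r_*$, band $r$ is the set of $h$ with $e^{-\epsilon(r+1)}<p_h\le e^{-\epsilon r}$. Band $r_*$ is the set of $h>0$ with $p_h\le e^{-\epsilon r_*}$. When working in band $r$, we write $p=e^{-\epsilon r}$ and $\ell=\log(e/p)\le\ell_h$.

Partition $\mathbb{R}^d$ into half-open cubes $Q$ of side $(p/\|g\|_\infty)^{1/d}$. Let $Q^+$ be the union of $Q$ and its neighbours, so that $\bar P(Q^+)\le3^dp$ and $\sum_Q\bar P(Q^+)=3^d$. List the cubes and divide them into consecutive groups, closing a group as soon as its sum of $\bar P(Q^+)$ reaches $3^dp$. Counting the final infinite group, there are at most $2/p$ groups, which we call cells. Let $A_j$ be the union of the $Q^+$ in cell $j$. Then
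\begin{equation}\label{eq_cells}
\bar P(A_j)\le2\cdot3^dp,\qquad\sum_j\one_{A_j}\le3^d.
\end{equation}
Let $\Theta_j$ be the set of $(x,h)$ with $h$ in the band and $x$ in a cube of cell $j$. For such pairs, $|K_{x,h}|\le\one_{A_j}$. Over all bands there are at most $D_\epsilon n^2$ cells.

\medskip\noindent\emph{Step 2: reduction to finite classes.}
By \citet[Lemma 22]{Nolan1987}, the translates and dilates of a function of bounded variation have covering numbers at most $(e/\eta)^D$, $0<\eta\le1$, in $L^2$ of any probability measure. Hence there is a set $\Theta_j'\subset\Theta_j$ with $|\Theta_j'|\le n^D$ such that each $(x,h)\in\Theta_j$ has some $(x',h')\in\Theta_j'$ for which the functions
\[
\chi_l(y)=\big|K_l((y_l-x_l)/h)-K_l((y_l-x_l')/h')\big|,\qquad l=1,\dots,d,
\]
satisfy $\bar P\chi_l\le1/n$. Note that $|K_{x,h}-K_{x',h'}|\le\sum_l\chi_l$.

Cut each coordinate axis into $n$ intervals of marginal $\bar P$-mass $1/n$. Let $N^*$ be the largest number of observations in any of the $dn$ resulting slabs. On each interval, the supremum of $\chi_l$ is at most its $\bar P$-average plus its variation there. The total variation of $\chi_l$ is at most $D$, so
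\[
\sum_{i=1}^n\chi_l(X_i)\le N^*(n\bar P\chi_l+D)\le DN^*.
\]

Take $u=t+D_\epsilon\log n$. Apply Lemma \ref{lem_tail}(iii) to the indicators of all slabs and all sets $A_j$, and Lemma \ref{lem_disc} to all sets $A_j$. For $D_\epsilon$ large enough, all the conclusions hold outside an event of probability at most $e^{-t}/3$. In band $r_*$ we have $np\le1$, so
\[
|\G(K_{x,h}f)|\le\sum_{i=1}^n\one_{A_j}(X_i)+n\bar P(A_j)\le Du\log n,
\]
which gives \eqref{eq_main} in that band.

From now on $r<r_*$, so that $1/n<p\le e^\epsilon p_h$. Put $\Phi_j=\{K_{x,h}f:(x,h)\in\Theta_j',\,f\in T_{A_j}\}$. Outside the same event,
\begin{equation}\label{eq_reduce}
\sup_{(x,h)\in\Theta_j,\,f\in\F}|\G(K_{x,h}f)|\le\max_{\phi\in\Phi_j}|\G(\phi)|+D_\epsilon(\log n+B+t)\log n+Dn\tau p^{1-1/q}.
\end{equation}
We have $\log|\Phi_j|\le\bar H\coloneqq B+D\log n$. Every $\phi\in\Phi_j$ satisfies $|\phi|\le\one_{A_j}$ and $\bar P\phi^2\le p\|K\|_2^2$.

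Let $\eta_s=\epsilon2^{-s}$ for $s\ge0$. Cover the kernels and $T_{A_j}$ at radius $\eta_s$ in $L^2(\bar P(\cdot\mid X\in A_j))$, take products, and move the centres into $\Phi_j$. (Cells with $\bar P(A_j)=0$ can be ignored.) By \eqref{eq_cells}, this gives nonrandom maps $\Pi_s:\Phi_j\to\Phi_j$ with
\begin{equation}\label{eq_nets}
\bar P(\phi-\Pi_s\phi)^2\le Dp\eta_s^2,\qquad\log|\Pi_s\Phi_j|\le H_s\coloneqq\bar H\wedge\big(H(\eta_s)+D\log(e/\eta_s)\big).
\end{equation}

\medskip\noindent\emph{Step 3: few cells have long memory.}
Let $k_j$ be the least $k\ge1$ such that $\max_{\phi\in\Phi_j}R_k(\phi)\le\epsilon np$. It exists because $R_n=0$, and
\begin{equation}\label{eq_vk}
v_{k_j}(\phi)\le k_jnp\,(\|K\|_2^2+\epsilon),\qquad\phi\in\Phi_j.
\end{equation}
To count the cells with large $k_j$ we use random signs, as \citet[Chapter 1]{Rio2017} does to bound the integrated variance of density estimators. See also \citet{Viennet1997} for related bounds under $\beta$-mixing.

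Fix the band and $k\ge1$. For each cell with $k_j>k$, choose $\phi_j\in\Phi_j$ with $R_k(\phi_j)>\epsilon np$. Fix $i\ne i'$, let $\sigma_j$ be the sign of $\Cov(\phi_j(W_i),\phi_j(W_{i'}))$, and let $e_j$ be independent uniform signs. By \eqref{eq_cells} and the covariance inequality,
\[
\sum_j|\Cov(\phi_j(W_i),\phi_j(W_{i'}))|=\E_e\Cov\Big(\sum_je_j\sigma_j\phi_j(W_i),\sum_je_j\phi_j(W_{i'})\Big)\le4\cdot9^d\alpha(|i-i'|),
\]
where the covariance is computed for fixed signs. Summing over $|i-i'|\ge k$ gives $\epsilon np\,\#\{j:k_j>k\}\le Dne^{-2ck}$. The band has at most $2/p$ cells in total. Therefore, for all $k\ge1$,
\begin{equation}\label{eq_count}
\#\{j:k_j=k\}\le e^{\Lambda-2ck},\qquad\Lambda\coloneqq\log\frac{D}{\epsilon p}.
\end{equation}
In particular, $2ck_j\le\Lambda$ for every $j$.

\medskip\noindent\emph{Step 4: the leading term.}
For each cell with $k_j=k$, apply Lemma \ref{lem_tail}(i) to every element of $\Pi_0\Phi_j$, with
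\[
u=u_{r,k}\coloneqq\Lambda-2ck+H_0+2\log k+2\log(r+1)+t+4.
\]
By \eqref{eq_count}, the total failure probability is at most $6e^{-t-4}\sum_{r\ge0,k\ge1}(r+1)^{-2}k^{-2}\le e^{-t}/3$.

Since $k\le\Lambda/(2c)$ and $r+1\le\ell/\epsilon$, we can choose $D_\epsilon$ so that $\ell'=(1+\epsilon)(\ell+D_\epsilon)$ satisfies
\[
2ck\le\ell'\qquad\text{and}\qquad u_{r,k}\le\ell'-2ck+H(\epsilon)+t.
\]
Taking $s=2ck$ in \eqref{eq_gamma} gives $2ku_{r,k}\le\Gamma(\ell',H(\epsilon)+t)^2/c$. Also $u_{r,k}\le D_\epsilon(\log n+B+t)$. Together with \eqref{eq_vk}, this shows that in every cell
\begin{equation}\label{eq_lead}
\max_{\phi\in\Phi_j}|\G(\Pi_0\phi)|\le\sqrt{np}\left(\frac{\|K\|_2}{\sqrt c}+D\sqrt\epsilon\right)\Gamma(\ell+D_\epsilon,H(\epsilon)+t)+D_\epsilon(\log n+B+t)\log n.
\end{equation}

\medskip\noindent\emph{Step 5: chaining.}
Put $s_0=\lceil\log_2n\rceil$ and
\begin{gather*}
w=t+\log(1/p)+2\log(r+1)+5,\qquad u_s=w+s+2H_s,\\
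U=w+s_0+2\bar H,\qquad V_s=np\ell\eta_s^2\log(e/\eta_s).
\end{gather*}
Then $U\le D_\epsilon(\log n+B+t)$. Let $s_*$ be the least $s\ge0$ with $V_s\le U\log^2n$. Since $V_s\le n\eta_s$, we have $s_*\le s_0$. Write
\[
\phi-\Pi_0\phi=\sum_{s=1}^{s_*}(\Pi_s\phi-\Pi_{s-1}\phi)+(\phi-\Pi_{s_*}\phi).
\]
At level $s$ there are at most $e^{2H_s}$ distinct increments. Apply Lemma \ref{lem_tail}(ii) to them with $\sigma^2=p\eta_s^2$ and $u=u_s$, which is allowed by \eqref{eq_nets}. Apply it to the last terms with $\sigma^2=p\eta_{s_*}^2$ and $u=U$. The failure probability is at most $10e^{-w}$ per cell, and hence at most $e^{-t}/3$ over all cells and bands.

Outside this event, since $\log(e/(p\eta_s^2))\le2\ell\log(e/\eta_s)$, the last term contributes at most $D\sqrt{V_{s_*}U}+DU\log n\le DU\log n$. For $1\le s\le s_*$ we have $4V_s\ge V_{s-1}>U\log^2n\ge u_s\log^2n$. Level $s$ therefore contributes at most $D\sqrt{V_su_s}+Du_s\log n\le D\sqrt{V_su_s}$. Moreover, $u_s\le D(\ell+t+\log(e/\eta_s))+2H(\eta_s)$. Using $\sum_s\eta_s\log(e/\eta_s)\le D\sqrt\epsilon$ and the monotonicity of $H$, we get
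\begin{equation}\label{eq_chain}
\max_{\phi\in\Phi_j}|\G(\phi-\Pi_0\phi)|\le D\sqrt{np\ell}\left(\sqrt{\epsilon(\ell+t)}+J(\epsilon)\right)+D_\epsilon(\log n+B+t)\log n.
\end{equation}

Now combine \eqref{eq_reduce}, \eqref{eq_lead} and \eqref{eq_chain}, and divide by $\sqrt{nh^d}$. Since $\sqrt{\ell(\ell+t)}\le2\Gamma(\ell,t)$, $\ell\le\ell_h$ and $p\le e^\epsilon\|g\|_\infty h^d$, we obtain \eqref{eq_main}.

Finally, take $\epsilon=1/2$ and note that $\sqrt{H(1/2)}\le2J(1/2)$. The right side of \eqref{eq_main} is then at most $D(1+t)r_n(h)$. Integrating this tail bound gives the statement about the $\psi_1$ norm. \qed

\section{Proof of Theorem \ref{thm_lower}}\label{app_lower}

We first construct the sequence. Let $(\nu_j)_{j\in\mathbb{Z}}$ be iid positive integers with $\PP[\nu_j=k]=\mu_k\coloneqq ae^{-2ck}$ for $k\ge2$, where $a=a(c,d)>0$ is small. Say that $j$ covers $i$ if $j\le i<j+\nu_j$. Every $i$ is covered by itself and, almost surely, by finitely many indices. Let $\iota(i)$ be the index covering $i$ with the largest $\nu_j$, taking the earliest in case of a tie.

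Put $\pi_k=\PP[\nu_{\iota(0)}=k]$, so that $\pi_k\le k\mu_k$ for $k\ge2$. For small $a$ we have $\sum_{k\ge2}\pi_k^{1/d}<1$. We can then place disjoint cubes $E_k$ of volume $\pi_k$, $k\ge2$, along the diagonal of $[0,1]^d$. Let $E_1$ be the rest of $[0,1]^d$. Extend the $\nu_j$ to iid triples $(\nu_j,\xi_j,\zeta_j)$, where $\xi_j$ is uniform on $E_{\nu_j}$ given $\nu_j$, and $\zeta_j$ is an independent infinite sequence of independent uniform signs. Define
\[
(X_i,Z_i)=(\xi_{\iota(i)},\zeta_{\iota(i)}),\qquad f_1\equiv1,\qquad f_b(z)=z_b\quad(b\ge2).
\]
The sequence is strictly stationary, and $X_i$ is uniform on $[0,1]^d$.

The past $(W_i)_{i\le0}$ depends only on the triples with $j\le0$. If we recompute $(W_i)_{i\ge k}$ using only indices $j\ge1$, the result is independent of the past. It differs from the original with probability at most $\sum_{j\le0}\PP[\nu_j>k-j]\le ae^{-2ck}/(1-e^{-2c})^2$. The coefficient $\beta(k)$ is at most twice this number, so $\beta(k)\le e^{-2ck}$ for small $a$.

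We will use Kolmogorov's converse exponential inequality \citep[Lemma 8.1]{Ledoux1991}. It states that for each $\gamma>0$ there are $x_0,\epsilon_0>0$ with the following property. If $T$ is a finite sum of independent centred variables bounded by $M$, and $\Var T=\sigma^2$, then
\begin{equation}\label{eq_kolm}
\PP[T>x\sigma]\ge e^{-(1+\gamma)x^2/2}\qquad\text{whenever }x\ge x_0\text{ and }xM\le\epsilon_0\sigma.
\end{equation}
We drop the index $n$, and write $p=h^d$, $\ell=\log(1/p)\to\infty$ and $H=\log N$.

\begin{lemma}\label{lem_low}
For each $\gamma\in(0,1/2)$ there is $\kappa=\kappa(\gamma,K)>0$ such that the following holds. Let $s=s_n\le(1-\gamma)\ell$ satisfy $\liminf s/\ell>0$. Put $k=\lceil s/(2c)\rceil$ and $u=\ell-s+H$. If $ku\le\kappa np$ for all large $n$, then
\[
\PP\big[\Delta_n(h)\ge(1-\gamma)^3\|K\|_2\sqrt{2ku}\big]\to1.
\]
\end{lemma}

\begin{proof}
The hypotheses give $k\asymp\ell$, $u\ge\gamma\ell$ and $np/k\to\infty$. Call $j$ intact if $\nu_j=k$ and $\iota(i)=j$ for all $j\le i<j+k$. Given $\nu_j=k$, this fails with probability at most $\sum_{l\ge k}(l+k)\mu_l=o(1)$. Hence $\pi_k\sim k\mu_k=e^{-s+o(\ell)}$, so that $\pi_k/p\to\infty$ and $n\mu_k\to\infty$. Let $\mathcal{I}$ be the set of intact $j\in\{1,\dots,n-k+1\}$. Apply Chebyshev's inequality to the number of $j$ in this range with $\nu_j=k$, and Markov's inequality to the number of those that are not intact. This gives
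\begin{equation}\label{eq_intact}
|\mathcal{I}|=(1+o_\PP(1))\,n\pi_k/k.
\end{equation}

Fix an integer $G\ge3$ with $(2/G)^d\le\gamma$. Place $M_n=\lfloor\pi_k^{1/d}/(Gh)\rfloor^d=e^{\ell-s+o(\ell)}$ disjoint open cubes $C_w$ of side $Gh$ in $E_k$, with centres $x_w$. Let $m_j=\#\{1\le i\le n:\iota(i)=j\}$. Then
\[
T_{w,b}\coloneqq\sqrt{np}\,S_n(x_w,f_b;h)=\sum_{j:\,\xi_j\in C_w}m_jK_{x_w,h}(\xi_j)f_b(\zeta_j).
\]
Every term has modulus at most $k$, because $\xi_j\in E_k$ forces $\nu_j=k$. We now define a $\sigma$-field $\mathcal{A}$, distinguishing two cases.

If $N\ge2$, let $\mathcal{A}$ be generated by all $(\nu_j,\xi_j)$, and use only the indices $2\le b\le N$. The conditional variance of $T_{w,b}$ does not depend on $b$ and is at least $k^2\sum_{j\in\mathcal{I}}K_{x_w,h}(\xi_j)^2$. Given $(\nu_j)$, the $\xi_j$ with $j\in\mathcal{I}$ are iid uniform on $E_k$. By \eqref{eq_intact}, Chebyshev's inequality and $np/k\to\infty$, this lower bound equals $(1+o_\PP(1))\|K\|_2^2npk$.

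If $N=1$, let $\mathcal{A}$ be generated by all $\nu_j$ and all events $\{\xi_j\in C_w\}$, and use $b=1$. By the same argument, $(1+o_\PP(1))G^dnp/k$ indices $j\in\mathcal{I}$ have $\xi_j\in C_w$. Given $\mathcal{A}$, these points are independent and uniform on $C_w$. Since $(\int K)^2\le2^d\|K\|_2^2$, each contributes a conditional variance of
\[
k^2\Big(G^{-d}\|K\|_2^2-G^{-2d}\big(\textstyle\int K\big)^2\Big)\ge(1-\gamma)k^2G^{-d}\|K\|_2^2.
\]

In both cases, given $\mathcal{A}$, the variables $T_{w,b}$ in use are independent, and each is a sum of independent terms. Call $w$ good if
\[
\Var(T_{w,b}\mid\mathcal{A})\ge(1-\gamma)^2\|K\|_2^2npk\qquad\text{and}\qquad|\E[T_{w,b}\mid\mathcal{A}]-\E T_{w,b}|\le u^{1/4}\sqrt{npk}.
\]
When $N\ge2$, both means vanish. When $N=1$, inequality \eqref{eq_var} with lag $\lceil\ell/(2c)\rceil$ gives $\Var T_{w,1}=O(np\ell)=O(npk)$, so the second condition fails with probability $O(u^{-1/2})$. Thus each $w$ is good with probability tending to one, uniformly in $w$. By Markov's inequality, with probability tending to one at least half of them are good. On this event there are at least $M_nN/4=e^{u+o(u)}$ pairs $(w,b)$ in use with $w$ good.

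For each such pair, apply \eqref{eq_kolm} conditionally on $\mathcal{A}$, with $M=2k$ and $x=(1-\gamma)\sqrt{2u}\to\infty$. The condition $xM\le\epsilon_0\sigma$ holds if $\kappa\le\epsilon_0^2\|K\|_2^2/8$. So, with conditional probability at least $e^{-(1-\gamma)u}$,
\[
T_{w,b}-\E[T_{w,b}\mid\mathcal{A}]\ge(1-\gamma)^2\|K\|_2\sqrt{2npku}.
\]
By conditional independence, the probability that this fails for every pair is at most $\exp(-e^{\gamma u+o(u)})\to0$. For good $w$, replacing the conditional mean by the mean costs $o(\sqrt{npku})$. Dividing by $\sqrt{np}$ proves the lemma.
\end{proof}

To prove (a), let $s^*\in[\ell/2,\ell]$ be the maximizer in \eqref{eq_gamma}, and take $s=(1-\gamma)s^*$. Then $ku=O(\ell(\ell+H))=o(np)$ and
\[
2ku\ge s(\ell-s+H)/c\ge(1-\gamma)\Gamma(\ell,H)^2/c.
\]
Lemma \ref{lem_low} with $\gamma$ small enough gives the claim.

To prove (b), note that $H=0$ and $\ell\sim\log n$. Take $\gamma=1/4$ and $s=\delta\ell$, where $\delta\in(0,3/4)$ is a constant small enough that $ku\le\kappa np$ for large $n$. Then $\sqrt{ku}\asymp\log n\asymp\sqrt{np}$, and Lemma \ref{lem_low} applies again. \qed

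\end{document}
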